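# A Tight Gap between Zones and Regions for Bounded Until Obligations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer, Srivathsan and Vishwanath decide satisfiability of Metric Interval Temporal Logic (MITL) with a region graph built on timed obligations, and propose zones as the next step. We determine the worst-case cost of this step for formulas whose timed operators are Untils with bounded intervals.

We construct unsatisfiable formulas with $R$ reachable regions on which every forward exploration that covers each symbolic successor by a single stored zone must store $R^{\Omega(\log R/\log\log R)}$ zones. This holds for every search order and every edge-preserving simulation, even if zones may be enlarged to arbitrary convex sets. The bound is tight: in any dimension, $R$ bounded regions can be assembled into at most $R^{O(\log R/\log\log R)}$ zones. Both bounds also hold for timed automata with bounded clocks.

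## 1 Introduction

Metric Interval Temporal Logic [AFH96] constrains the operators of Linear Temporal Logic by time intervals of positive length. Its satisfiability problem is EXPSPACE-complete. We interpret it over timed words, that is, in the pointwise semantics.

Bouyer, Srivathsan and Vishwanath [BSV26] recently gave a direct satisfiability procedure. It records pending requirements as *obligations*, each carrying an age and a guessed waiting time. Two reduction rules keep the number of obligations of an Until with interval $[l,u]$ linear in $1+l/(u-l)$, and a quotient by regions [AD94] makes the system finite. Tools for MITL [BGHM17, ACG+26, HKM+26] rely instead on *zones*, which are convex sets described by difference constraints. Accordingly, [BSV26] ends by proposing zone-based algorithms for obligations.

A zone can stand for many regions, but zones overlap, so there can be more zones than regions. Extrapolation, simulation, merging and abstraction refinement all aim to remove this redundancy. This raises two questions. Can these techniques keep a zone-based procedure within a polynomial of the region-based one? If not, how large can the loss be?

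In this paper, we answer both questions for formulas whose timed operators are bounded Untils, and for forward explorations in which each successor must be covered by one stored set. We capture the outcome of such an exploration by a *convex certificate* (Section 4), and prove the following.

- There is an unsatisfiable formula, fixed except for its constants and with all ratios $l/(u-l)$ in $O(n)$, that has $2^{O(n\log n)}$ reachable regions and no convex certificate of size below $2^{n(n+1)}$. With $O(n)$ operators, the second bound rises to $n^{n(n+1)}$ and the first is unchanged (Section 5).
- Whenever all variables are bounded and $R$ regions are reachable, the plain zone graph has at most $R^{O(\log R/\log\log R)}$ nodes, regardless of the number of variables and of the constants (Section 6).

The worst case is therefore $R^{\Theta(\log R/\log\log R)}$, both for the unoptimized zone graph and for the smallest convex certificate. The same holds for timed automata with bounded clocks, where, to our knowledge, neither bound was known. Section 2 fixes notation, and Section 3 discusses earlier work and outlines the arguments. Proofs are in the appendices.

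## 2 Preliminaries

Logarithms are in base 2. A *timed word* over a finite alphabet is an infinite sequence $(a_1,\tau_1)(a_2,\tau_2)\cdots$ of events with non-decreasing timestamps in $\mathbb R_{\ge0}$.

**MITL.** Formulas are built from $\top$, $\bot$, letters and negated letters using $\wedge$, $\vee$, $\mathcal U_I$ and $\widetilde{\mathcal U}_I$. Here $I$ is an interval of positive length with endpoints in $\mathbb N\cup\{\infty\}$. The formula $\alpha\,\mathcal U_I\,\beta$ holds at position $i$ if some $j>i$ with $\tau_j-\tau_i\in I$ satisfies $\beta$, and all positions strictly between $i$ and $j$ satisfy $\alpha$. We call $j$ a *witness*. The operator $\widetilde{\mathcal U}_I$ is the dual of $\mathcal U_I$.

An operator with $I=[0,\infty)$ is *untimed*, and we omit its subscript. We write $\mathbf X_I\beta=\bot\,\mathcal U_I\,\beta$, $\mathbf F_I\beta=\top\,\mathcal U_I\,\beta$ and $\mathbf G\beta=\bot\,\widetilde{\mathcal U}\,\beta$. A *bounded-Until formula* is one in which every temporal operator is either untimed or an Until with a bounded interval.

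**Obligations.** We recall the reduced obligation graph of [BSV26] for bounded-Until formulas. An obligation of *type* $\psi=\alpha\,\mathcal U_I\,\beta$, with $I$ bounded, is a triple $(\psi,x,t)$ with *age* $x\ge0$ and *waiting time* $t\ge0$. It is created with $x=0$ and a guessed $t\in I$. Obligations of untimed types have no waiting time. Their ages are not constrained by their intervals, so we omit them. A *node* is a list of obligations in order of creation.

To *launch* a formula on a letter, one resolves its top-level disjunctions, checks the remaining literals, and creates an obligation for each remaining outermost temporal subformula. The step from the initial node $\mathit{init}$ launches the whole formula. Every later step has three parts.

1. A delay $\delta$, no larger than any waiting time, is added to all ages and subtracted from all waiting times.
2. A letter is read. An obligation for $\alpha\,\mathcal U_I\,\beta$ either stays and launches $\alpha$, or is *discharged* and launches $\beta$. If $I$ is bounded, discharging requires $t=0$. An obligation for $\alpha\,\widetilde{\mathcal U}\,\beta$ launches $\beta$, and may be discharged if it also launches $\alpha$. At most one obligation of each type is created, and superfluous ones are not.
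3. Each fresh $(\psi,0,t_2)$ is compared with the youngest earlier $(\psi,x_1,t_1)$, if there is one. If $t_1\in I$, the fresh obligation is deleted (Remove-new). Otherwise, if $x_1+t_2\in I$, the two are replaced by $(\psi,x_1,t_2)$ (Modify-old). At most two obligations of each untimed type are kept.

Each fresh Until obligation receives the least identifier not in use for its type. An infinite run is *accepting* if every identifier is unused infinitely often, so that no Until obligation stays forever.

By [BSV26], the words with an accepting run from $\mathit{init}$ are the models of the formula. Moreover, a reachable node has at most $k_\psi=2+2\lceil l/(u-l)\rceil$ obligations of a type $\psi$ whose interval has endpoints $l,u$. Since $x+t\in I$ is invariant, all reachable ages and waiting times are bounded by the largest constant.

**Regions and zones.** The *shape* of a node is its list of types and identifiers. We view a node of a given shape as a point $v\in\mathbb R^X$. Its coordinates are a reference coordinate equal to $0$, the ages, and the negated waiting times. Only differences of coordinates matter.

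Let $\operatorname{lev}(z)=\lfloor z\rfloor+\lceil z\rceil$. Two points lie in the same *region* if they agree on $\operatorname{lev}(v_j-v_i)$ for all $i,j\in X$. For bounded variables, these are the usual regions. A region of a given shape is *reachable* if it contains a reachable node.

A *zone* is a nonempty set defined by finitely many constraints $v_j-v_i<c$ or $v_j-v_i\le c$ with $c\in\mathbb Z$. Every zone is a union of regions.

## 3 Existing bounds for zones and overview of our approach

**Counting matrices.** A zone over $V$ variables bounded by $M$ is given by a matrix of bounds [BY04]. There are thus $(M+1)^{O(V^2)}$ zones, against $(V(M+1))^{O(V)}$ regions. This count does not show that an algorithm ever needs so many zones. Nor does it bound the zones in terms of the *reachable* regions, which may be far fewer than all regions. In those terms, the usual observation is that there are at most exponentially many zones; see for instance [Alu99].

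**Coarser abstractions.** A zone can be enlarged by extrapolation [BBLP06], or discarded when a stored zone simulates it [HSW16]. Simulations are also available in the presence of timers [AGG+23]. Zones with a convex union can be merged [BBM06], and enlarged zones can be found by refinement [RSM19]. The search order alone can change the amount of work exponentially [HT15]. These works compare zone-based methods with one another, whereas we compare the best convex certificate with the region graph.

**Lower bounds for MITL.** EXPSPACE-hardness [AFH96] applies to regions and zones alike. The clock lower bound of Raj Mohan and D'Souza [RD13] for inductive monitor constructions concerns the number of variables. Neither separates two abstractions of the same system.

**Our approach.** The reduction rules bound the number of obligations, but $n$ obligations can still be subject to about $n^2$ independent constraints. We produce these constraints with two periodic processes, whose periods are $n$ and $n+1$ frames. During $n(n+1)$ frames, each event of the first process meets each window of the second. At every meeting, the word chooses one of $d$ reasons why the event and the window are compatible. The shape forgets the choice, but the zone retains it. We show that a convex set covering two different sequences of choices contains an incompatible pair. This is a fooling-set argument in which convex combination replaces cut-and-paste.

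For the upper bound, we show that a zone with few regions has a short description. All but logarithmically many of its distinct coordinates are frozen relative to one another. The others can be arranged in a few chains, along which the matrix of bounds is monotone. These two steps adapt the ideas behind the theorems of Mirsky [Mir71] and Dilworth [Dil50] from partial orders to zones.

## 4 Zone graphs and certificates

A zone-based algorithm processes together all the steps that make the same discrete choices.

**Definition 4.1 (Edges and zone graph).** The *edge* of a step records:

- the source shape, the letter and the target shape;
- which obligations are discharged and which are created;
- which ages and waiting times are zero when the letter is read;
- for each comparison in part 3, whether $t_1$ and $x_1+t_2$ lie below, in or above $I$.

For a set $Z$ of nodes, $\mathrm{Post}_e(Z)$ is the set of nodes reached from $Z$ by one step with edge $e$. The *zone graph* consists of the nonempty sets obtained from $\{\mathit{init}\}$ by these operations.

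Once the edge is fixed, a step is described by a conjunction of linear constraints. This gives the property on which our lower bound rests:

> **(Convexity)** A convex combination of two runs with the same sequence of edges is a run with that sequence of edges.

All the tests, including $x_1+t_2\in I$, are difference constraints on ages and negated waiting times. Hence $\mathrm{Post}_e$ maps a zone to a zone or to the empty set.

A *simulation* is a preorder $\preceq$, relating only nodes of equal shape, with the following property. If $\nu\preceq\nu'$ and $\nu$ has a step with edge $e$ to $\mu$, then $\nu'$ has a step with edge $e$ to some $\mu'$ with $\mu\preceq\mu'$. The two delays may differ. We write $Z\preceq Z'$ if every node of $Z$ is simulated by a node of $Z'$. When $\preceq$ is equality, this is inclusion.

**Definition 4.2 (Convex certificate).** A *convex certificate* is a family $\mathcal C$ of convex sets of nodes, each within one shape, such that for some simulation $\preceq$:

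1. $\{\mathit{init}\}\in\mathcal C$;
2. for every $Z\in\mathcal C$ and every edge $e$ with $\mathrm{Post}_e(Z)\neq\emptyset$, there is $Z'\in\mathcal C$ with $\mathrm{Post}_e(Z)\preceq Z'$;
3. no accepting run starts in a member of $\mathcal C$.

Certificates of this kind are used to validate timed model checkers [WM20]. The definition describes what a forward exploration has stored when it reports that there is no accepting run. It does not matter how the sets were found, and they may contain unreachable nodes. If $\mathit{init}$ has no accepting run, the zone graph is itself a convex certificate. The essential restriction is that a single $Z'$ must cover each successor.

The same definitions apply to a timed automaton [AD94]. Nodes are configurations, observed just after a transition. Shapes are locations, edges are transitions, and a run is accepting if it reaches a target location. The automaton has *bounded clocks* if the clock values in its reachable nodes are bounded. Its regions are then taken with respect to such a bound.

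## 5 Formulas with no small certificate

Consider an offset $\xi$ and a window $[\eta,\zeta]$. Call them *compatible* if $\eta-\xi\le a\le\zeta-\xi$ for some multiple $a$ of 4. Each value of $a$ defines a zone. These zones overlap, since a wide window admits several values, but their union is not convex.

**Example 5.1.** The point $(\xi,\eta,\zeta)=(0,-1,1)$ is compatible through $a=0$, and $(0,3,5)$ is compatible through $a=4$. Their midpoint $(0,1,3)$ is not compatible.

Our formula checks the compatibility of $n$ offsets with $n+1$ windows, one pair at a time, and then asks for an incompatible pair. Fix $2\le d\le n$, and put
$$E=40d,\qquad J=[30d,50d],\qquad h=n(n+1),\qquad H=3Eh .$$
The alphabet consists of $q$, $r$ and the following *opening* letters:
$$\mathit{idle},\qquad \mathit{test}_a\ \ (a=0,4,\dots,4d-4),\qquad \mathit{show}_c\ \ (c=0,2,\dots,4d-4).$$
Let $\mathsf{open}$ be the disjunction of all opening letters, $\mathsf{test}$ that of all letters $\mathit{test}_a$, and $\mathsf{bad}$ that of all letters $\mathit{show}_c$ with $c\equiv2\pmod 4$. We use the familiar fact that two intervals can fix an exact distance when events are sparse, and write
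$$\mathsf{At}_c\,\beta=\mathbf F_{[c-d,\,c]}\,\beta\wedge\mathbf F_{[c,\,c+d]}\,\beta .$$

**Definition 5.2 (The formula $\varphi_{n,d}$).** Let $\gamma$ be the conjunction of the following implications, for all $a$ and $c$ as above:
$$
\begin{aligned}
&\mathsf{open}\to\mathbf X_J\,q\wedge\mathsf{At}_{3En}\,\mathsf{open},\\
&q\to\mathbf X_J\,r\wedge\mathsf{At}_{3E(n+1)}\,q,\\
&r\to\mathbf X_J\,\mathsf{open}\wedge\mathsf{At}_{3E(n+1)}\,r,\\
&\mathit{test}_a\to\mathbf F_{[0,\,E+a]}\,q\wedge\mathbf F_{[2E+a,\,3E]}\,r,\\
&\mathit{show}_c\to\mathsf{At}_{E+c-1}\,q\wedge\mathsf{At}_{2E+c+1}\,r .
\end{aligned}
$$
Then
$$\varphi_{n,d}=\mathsf{test}\wedge\gamma\wedge\mathbf G\gamma\wedge\big((\mathsf{test}\vee q\vee r)\,\mathcal U_{[H,2H]}\,\mathsf{open}\big)\wedge\mathbf F\,\mathsf{bad}.$$

The first three implications divide the word into *frames*, each made of an opening letter, a $q$ and an $r$. They also make the timing periodic, with common period $H$. Every frame of the first period must pass a test, so no later frame can be bad.

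This is a bounded-Until formula with $O(d)$ operators, and all its bounded intervals are closed. For $d=2$, only its constants depend on $n$.

**Lemma 5.3.** *No timed word satisfies $\varphi_{n,d}$. Its reduced obligation graph has $2^{O(n\log n)}$ reachable regions.*

The tests chosen during the first $h$ frames form an $n\times(n+1)$ matrix with $d$ possible values per entry. All these matrices lead to the same shape. We show that no member of a certificate can serve two of them. The letters $\mathit{show}_c$ with $c\equiv0\pmod4$ are there to handle simulations: they force a simulating node to have the same narrow window as the node it simulates.

**Theorem 5.4.** *For $2\le d\le n$, every convex certificate for the reduced obligation graph of $\varphi_{n,d}$ has at least $d^{\,n(n+1)}$ members.*

The same timed words give a lower bound without timers or diagonal guards.

**Theorem 5.5.** *For $2\le d\le n$, there is a deterministic, acyclic, diagonal-free timed automaton with $3n+3$ bounded clocks, $O(n^2d)$ locations and $2^{O(n\log n)}$ reachable regions, whose target is unreachable and whose convex certificates all have at least $d^{\,n(n+1)}$ members.*

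## 6 Counting zones

We now show that these examples are the worst possible when variables are bounded. The argument is purely geometric. We no longer fix the reference coordinate, so zones and regions are invariant under adding the same number to all coordinates.

Let $Z\subseteq\mathbb R^X$ be a zone consisting of at most $R$ regions. It is determined by the integer matrix
$$\Lambda_{ij}=\max_{v\in Z}\operatorname{lev}(v_j-v_i).$$
Two distinct coordinates are *twins* if their difference is constant on $Z$. A set $Y\subseteq X$ is *rigid* if $\operatorname{lev}(v_j-v_i)$ is constant on $Z$ for all $i,j\in Y$. Singletons are rigid. However large a rigid set is, two regions describe all its rows and columns in $\Lambda$.

**Lemma 6.1.** *Let $Y$ be rigid and nonempty. There are regions $\rho^+,\rho^-\subseteq Z$ such that, for all $i\in Y$ and $j\in X$, the maximum of $\operatorname{lev}(v_j-v_i)$ over $Z$ is attained on $\rho^+$ and its minimum on $\rho^-$.*

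**Lemma 6.2.** *If $Z$ has no twins, some nonempty rigid set contains all but at most $2\log R+1$ coordinates.*

These two lemmas already describe $Z$ by $O(\log R)$ of its regions. Listing extremal regions cannot do better. For instance, the zone $v_1<v_2<\dots<v_N<v_1+2$ has $2^{O(N)}$ regions. Each of its $N$ cyclic gaps can exceed 1, but no two can do so in the same region. To save a further factor $\log\log R$, we use the order among the coordinates.

**Lemma 6.3.** *Suppose $Z$ has no twins, and let $S\subseteq X$. There are integers $g_i$ for $i\in S$, a partition of $S$ into sequences called chains, and an integer $k_C\ge1$ for each chain $C$, such that:*

- *for each chain $C=(i_1,\dots,i_s)$ we have $g_{i_1}=0$, and every $v\in Z$ satisfies*
$$v_{i_1}\ \ge\ v_{i_2}-g_{i_2}\ \ge\ \cdots\ \ge\ v_{i_s}-g_{i_s}\ \ge\ v_{i_1}-k_C;$$
- *the sum $\kappa=\sum_C k_C$ satisfies $\kappa!\le R$.*

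After shifting by the $g_i$, the block of $\Lambda$ indexed by two chains is monotone and varies little. It can then be stored through its level curves.

**Theorem 6.4.** *Let $X$ be any finite set and $\mathcal R$ a set of at most $R$ regions of $\mathbb R^X$, where $R\ge16$. At most $R^{O(\log R/\log\log R)}$ zones are unions of regions from $\mathcal R$. The implied constant is absolute.*

Theorem 6.4 concerns the regions of Section 2. It does not extend to regions that forget all values above a constant $M$. Indeed, start from $z_1\ge\dots\ge z_T\ge M$ and turn any subset of the first $T-1$ inequalities into equalities. The resulting $2^{T-1}$ zones meet pairwise different subsets of only $T+1$ such regions.

**Corollary 6.5.** *Consider bounded-Until formulas, or timed automata with bounded clocks, with $R\ge16$ reachable regions.*

1. *The zone graph always has at most $R^{O(\log R/\log\log R)}$ nodes.*
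2. *Each of the two classes contains instances with no accepting run and with $R\to\infty$, on which every convex certificate has $R^{\Omega(\log R/\log\log R)}$ members.*

## 7 Conclusion

For bounded Until obligations, moving from regions to zones can cost a quasi-polynomial blow-up, and we have determined its exponent up to a constant factor. No search order, edge-preserving simulation or convex enlargement avoids it.

This is a worst-case statement, and it does not conflict with the practical success of zones. It shows what must change to obtain a guarantee. One can split successors further than the rules require, as regions do. One can also test a new zone against the *union* of the stored ones, as is done with clock difference diagrams [BLP+99]. Each stored zone then contributes a new region, so at most $R$ are stored. Our results do not cover backward exploration or an upper bound for unbounded ages.

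## A Appendix for Section 5

### A.1 Proof of Lemma 5.3

Suppose a timed word satisfies $\varphi_{n,d}$. Its events cycle through the three kinds $\mathsf{open}$, $q$, $r$, with delays in $J$. Consecutive events of the same kind are therefore between $90d$ and $150d$ apart. In particular, the two witnesses of a formula $\mathsf{At}_c$ coincide, and lie at distance exactly $c$. So the opening times are closed under adding $3En$. The times of $q$, and those of $r$, are closed under adding $3E(n+1)$.

We claim that if $\tau\ge\tau_1+3En$ is an opening time, then so is $\tau-3En$. Otherwise there are consecutive opening times with $\sigma<\tau-3En<\sigma'$. Then $\sigma+3En$, $\tau$ and $\sigma'+3En$ are three distinct opening times in an interval of length at most $150d$. This is impossible, since $150d<2\cdot90d$.

Let a bad letter $\mathit{show}_c$ occur at time $\tau$. By the claim, there is $k\in\mathbb N$ such that $\tau-kH$ is an opening time in $[\tau_1,\tau_1+H)$. The conjunct $\mathsf{test}$ and the Until with interval $[H,2H]$ force its letter to be some $\mathit{test}_a$. Hence that event is followed by a $q$ at a distance $\delta_q\in[0,E+a]$ and by an $r$ at a distance $\delta_r\in[2E+a,3E]$.

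Since $3E(n+1)$ divides $H$, there are also a $q$ at time $\tau+\delta_q$ and an $r$ at time $\tau+\delta_r$. These are less than $90d$ away from the $q$ and the $r$ required by $\mathit{show}_c$. Thus $\delta_q=E+c-1$ and $\delta_r=2E+c+1$. This gives $c-1\le a\le c+1$, contradicting $a\equiv0$ and $c\equiv2\pmod4$.

We turn to the regions. The six $\mathbf F$-subformulas in the first three implications have $k_\psi=O(n)$. Each of the other $O(d)$ temporal subformulas has $O(1)$ obligations. A reachable node therefore has $O(n)$ obligations, with identifiers in $O(n)$ and values at most $2H=O(n^3)$. This leaves $n^{O(n)}$ choices for the shape, the integer parts and the ordering of the fractional parts. ∎

### A.2 Canonical runs

An *offset vector* $o$ consists of numbers $\xi_0,\dots,\xi_{n-1}$, $\eta_0,\dots,\eta_n$ and $\zeta_0,\dots,\zeta_n$ in $[-4d,4d]$. Frame $m\ge0$ has *indices* $(i,j)=(m\bmod n,\ m\bmod(n+1))$. Any $h$ consecutive frames take every pair of indices exactly once.

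Let $\ell=\ell_0\ell_1\cdots$ be a sequence of opening letters. Define the timed word $w(o,\ell)$ whose frame $m$, with indices $(i,j)$, is
$$(\ell_m,\ 3Em+E+\xi_i)\quad(q,\ 3Em+2E+\eta_j)\quad(r,\ 3Em+3E+\zeta_j).$$
We say that $\ell$ *fits* $o$ if $\ell_0,\dots,\ell_{h-1}$ are tests, no $\ell_m$ is bad, and every frame $m$ with indices $(i,j)$ satisfies:

- if $\ell_m=\mathit{test}_a$, then $\eta_j-\xi_i<a<\zeta_j-\xi_i$;
- if $\ell_m=\mathit{show}_c$, then $\eta_j-\xi_i=c-1$ and $\zeta_j-\xi_i=c+1$.

Call an obligation *local* if it comes from one of the last two implications of $\gamma$. Local and non-local obligations have different types.

**Lemma A.1.** *If $\ell$ fits $o$, there is an infinite run from $\mathit{init}$ on $w(o,\ell)$, called canonical, with the following properties.*

1. *Neither reduction rule applies, and every Until obligation except that of $\mathbf F\,\mathsf{bad}$ is discharged.*
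2. *Local obligations are discharged in the frame that creates them. The positions at which non-local obligations are created and discharged depend on neither $o$ nor $\ell$.*
3. *The edges of frame $m$ depend only on $m$ and $\ell_m$.*

*Proof.* At each event, create only the obligations that the letter requires. Give each bounded one the distance to the following witness as its waiting time, and discharge it there.

- For $\mathbf X_J$, take the next event. Its distance lies in $[32d,48d]\subseteq J$.
- For $\mathsf{At}_{3En}$ and $\mathsf{At}_{3E(n+1)}$, take the event of the same kind $n$ frames later and $n+1$ frames later, respectively. Its distance is exactly the subscript.
- For a local obligation, take the $q$ or the $r$ of the same frame. The distance is $E+\eta_j-\xi_i$ or $2E+\zeta_j-\xi_i$. It lies in the required interval because $\ell$ fits $o$.
- For $\mathcal U_{[H,2H]}$, take the first event of frame $h$. Its distance is $H$, and all earlier opening letters are tests.

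A fresh obligation meets a surviving one of the same type only in the second case. Let $c$ be the subscript of $\mathsf{At}$. The earlier obligation has age $x_1\ge90d$. So $t_1=c-x_1$ lies below the interval, and $x_1+t_2=x_1+c$ lies above it. Neither rule applies, and both comparisons always have the same outcome. This proves (1) and (2).

An age is zero only at creation, and a waiting time is zero only at the witness. Identifiers are allocated separately for each type, and no local obligation survives its frame. Together with (2), this gives (3). ∎

### A.3 Proof of Theorem 5.4

Let $\mathcal C$ be a convex certificate with simulation $\preceq$. Consider the $d^h$ matrices $A=(a_{ij})$, for $0\le i<n$ and $0\le j\le n$, with entries in $\{0,4,\dots,4d-4\}$. A matrix $A$ prescribes the first $h$ opening letters: the frame with indices $(i,j)$ opens with $\mathit{test}_{a_{ij}}$.

**An offset vector for each column.** For a column $j$, define $o^{A,j}$ by
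$$\xi_i=-a_{ij},\qquad \eta_j=-1,\quad\zeta_j=1,\qquad \eta_{j'}=-4d,\quad\zeta_{j'}=4d\quad(j'\ne j).$$
For every $i$, we have $\eta_j-\xi_i=a_{ij}-1$ and $\zeta_j-\xi_i=a_{ij}+1$. For $j'\neq j$, we have
$$\eta_{j'}-\xi_i<0\le a_{ij'}<4d\le\zeta_{j'}-\xi_i.$$
So the letters prescribed by $A$, followed by $\mathit{idle}$ forever, fit $o^{A,j}$ for every $j$.

By Lemma A.1(3), the first $3h$ edges of these canonical runs form a sequence $\pi_A$ that does not depend on $j$. Observe that $W\preceq Z$ implies $\mathrm{Post}_e(W)\preceq\mathrm{Post}_e(Z)$. By induction along $\pi_A$, Definition 4.2(2) gives $Z_A\in\mathcal C$ with
$$\mathrm{Post}_{\pi_A}(\{\mathit{init}\})\preceq Z_A .$$
It suffices to show that $A\mapsto Z_A$ is injective. Suppose that $Z_A=Z_B=Z$, and that $A$ and $B$ have entries $a<b$ at some position $(i,j)$. Let $m^*\in[h,2h)$ be the frame with indices $(i,j)$.

**Two runs from $Z$.** Continue the letters prescribed by $A$ with $\mathit{idle}$, except that frame $m^*$ opens with $\mathit{show}_a$. This sequence fits $o^{A,j}$. After $h$ frames, its canonical run is at a node simulated by some node of $Z$. Hence an infinite run $\rho_A$ starts in $Z$ and has the same edges as the rest of that canonical run.

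In $\rho_A$, both obligations of $\mathsf{At}_{E+a-1}\,q$ are created at the first event of frame $m^*$ and discharged at the second. No rule modifies them. The distance between these two events thus lies in both intervals, and equals $E+a-1$. In the same way, the distance from the first event to the third is $2E+a+1$.

Using $B$ and $\mathit{show}_b$, we likewise obtain a run $\rho_B$ from $Z$ in which these distances are $E+b-1$ and $2E+b+1$.

**Combining them.** In each of the two runs, replace the opening letter of frame $m^*$ by $\mathit{idle}$ and erase the four local obligations. The result is still a run, since the old and new letters both satisfy $\mathsf{open}$ and satisfy neither $\mathsf{test}$ nor $\mathsf{bad}$. By Lemma A.1, the two runs now have the same edges, namely the canonical edges of idle frames $h,h+1,\dots$

Let $c=a+2$. Then $a<c<b$, and $\mathit{show}_c$ is bad. Choose $\lambda\in(0,1)$ with $(1-\lambda)a+\lambda b=c$. By (Convexity), combining the two runs with weights $1-\lambda$ and $\lambda$ gives a run $\rho$ with the same edges. It starts in $Z$, because $Z$ is convex. In frame $m^*$ of $\rho$, the two distances are $E+c-1$ and $2E+c+1$.

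Now replace the opening letter of that frame by $\mathit{show}_c$. Create its four local obligations with these distances as waiting times, and discharge them at the $q$ and the $r$ of the frame. No other local obligation is present, so no rule applies. Discharge the obligation of $\mathbf F\,\mathsf{bad}$ on $\mathit{show}_c$.

All other Until obligations were already discharged along $\rho$. We have obtained an accepting run from $Z$, contrary to Definition 4.2(3). ∎

### A.4 Proof of Theorem 5.5

The automaton has clocks $x_0,\dots,x_{n-1}$, $y_0,\dots,y_n$, $z_0,\dots,z_n$ and $g$. It reads at most $2h$ frames. A location records the number of events read and, within a frame, the opening letter. The first $h$ frames must open with tests. Completing a frame that opens with a bad letter leads to the target.

Every transition checks $g\in J$ and resets $g$. In frame $m$ with indices $(i,j)$:

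- the first event checks $x_i=3En$ if $m\ge n$, and in every case resets $x_i$;
- the second checks $y_j=3E(n+1)$ if $m\ge n+1$, and in every case resets $y_j$;
- the third treats $z_j$ as the second treats $y_j$;
- after $\mathit{test}_a$, the second event also checks $x_i\le E+a$, and the third checks $x_i\ge2E+a$;
- after $\mathit{show}_c$, the second event also checks $x_i=E+c-1$, and the third checks $x_i=2E+c+1$.

Clock values in reachable nodes are at most $300dh$, so there are $2^{O(n\log n)}$ reachable regions. For $m\ge h$, the guards force frame $m$ to be frame $m-h$ shifted by $H$. Completing a bad frame would thus give $c-1\le a\le c+1$, as in Lemma 5.3. Hence the target is unreachable.

If $\ell$ fits $o$, the automaton reads the first $2h$ frames of $w(o,\ell)$, and the transitions of frame $m$ depend only on $m$ and $\ell_m$. We can therefore define $Z_A$ as in Section A.3. If $Z_A=Z_B=Z$ with entries $a<b$ at $(i,j)$, we again obtain runs $\rho_A$ and $\rho_B$ from $Z$, now stopped after frame $m^*$. The guards of $\mathit{show}_a$ and $\mathit{show}_b$ impose the same distances as before.

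A frame opening with $\mathit{idle}$ has the same resets and weaker guards. So both runs can be relabelled to follow idle frames only. Their convex combination, with the weights of Section A.3, starts in $Z$ and satisfies the guards of $\mathit{show}_{a+2}$ in frame $m^*$. The target is therefore reachable from $Z$, a contradiction. ∎

## B Appendix for Section 6

We use the following standard facts about difference constraints [BY04, Sch03]. Here $Z$ is a zone with finitely many regions.

- **(F1)** $Z$ is closed under coordinatewise maximum and minimum. The number $D_{ij}=\sup_{v\in Z}(v_j-v_i)$ is an integer, and $\Lambda_{ij}\in\{2D_{ij}-1,2D_{ij}\}$.
- **(F2)** The projection of $Z$ to $Y\subseteq X$ is defined by the constraints $\operatorname{lev}(v_j-v_i)\le\Lambda_{ij}$ for $i,j\in Y$. In particular, the projection of a region is a region.
- **(F3)** A system of non-strict difference constraints with integer constants has an integer solution, unless the constants along some simple cycle of constraints have negative sum.

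By (F1), twins differ by an integer. Conversely, $Z$ contains a *generic* region, on which only twins differ by an integer. Indeed, the points to be avoided lie in finitely many hyperplanes, none of which contains the convex set $Z$.

### B.1 Proof of Lemma 6.1

By rigidity and (F2), all regions of $Z$ project onto the same region of $\mathbb R^Y$. Fix a point $y$ of that region, and choose in each region of $Z$ a point extending $y$. By (F1), the coordinatewise maximum of these finitely many points belongs to $Z$. It extends $y$, so it maximizes $\operatorname{lev}(v_j-v_i)$ for all $i\in Y$ and $j\in X$. Let $\rho^+$ be its region. The coordinatewise minimum gives $\rho^-$. ∎

### B.2 Proof of Lemma 6.2

Let $N=|X|$ and $L=\log R$. If $N\le2L+2$, a singleton suffices. Assume $N>2L+2$. Choose $v\in Z$ whose coordinates have the least possible number $f$ of distinct fractional parts.

**The number $f$ is large.** Partition $X$ into $f$ classes according to the fractional part of $v_i$. Take $v'$ in a generic region. As there are no twins, the numbers $v'_i-v_i$ are distinct within each class. Order each class by increasing $v'_i-v_i$.

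Cut every class into consecutive blocks, which can be done in $2^{N-f}$ ways overall. For a small $\varepsilon>0$, add $s\varepsilon$ to the coordinates of $v$ in the $s$-th block of each class.

The resulting point lies in $Z$. A constraint that is not tight at $v$ survives a small change. If $v_j-v_i\le c$ is tight at $v$, then $i$ and $j$ are in the same class, and $v'_j-v'_i\le v_j-v_i$. Thus $j$ does not come after $i$, and it is increased by no more than $i$ is.

Different cuts give different regions, since the blocks determine which differences are integers. Hence $2^{N-f}\le R$, that is, $f\ge N-L$. In particular, $f-1>N/2$.

**A long cycle.** By the minimality of $f$, the zone has no point in $\frac1{f-1}\mathbb Z^X$. Replace each strict constraint $v_j-v_i<c$ by $v_j-v_i\le c-\frac1{f-1}$, scale by $f-1$, and apply (F3). We obtain a simple cycle of the original constraints, with $s$ strict constraints and with constants summing to an integer $k$, such that
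$$k<\frac{s}{f-1}\le\frac N{f-1}<2 .$$
Since $Z\ne\emptyset$, we have $k\ge0$, and so $s\ge1$. A satisfiable cycle with a strict constraint has $k\ge1$. Therefore $k=1$ and $s\ge f$.

Let $Y$ consist of the coordinates $j$ for which the cycle has a strict constraint $v_j-v_i<c$. At every point of $Z$, the slacks of the constraints on the cycle are non-negative and sum to 1, and the strict constraints have positive slack. Both arcs between two distinct members of $Y$ contain a strict constraint. The total slack on either arc therefore lies in $(0,1)$. So the difference of the two coordinates stays strictly between two fixed consecutive integers.

Hence $Y$ is rigid, and $|X\setminus Y|=N-s\le N-f\le L$. ∎

### B.3 Proof of Lemma 6.3

We use Egerváry's theorem [Sch03, Chapter 17]. For an integer matrix $(c_{ij})_{i,j\in S}$, it states that the minimum of $\sum_i c_{i\pi(i)}$ over permutations $\pi$ equals the maximum of $\sum_i(b_i-a_i)$ over integers $a_i,b_j$ satisfying $b_j-a_i\le c_{ij}$ for all $i,j$.

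Apply it with $c_{ij}=D_{ij}$ for $i\ne j$, and $c_{ii}=1$. Let $\kappa$ be the optimum. The chains are the cycles of an optimal permutation, and $k_C$ is the cost of the cycle $C$. Along $C=(i_1,\dots,i_s)$, put
$$g_{i_1}=0,\qquad g_{i_{p+1}}=g_{i_p}+D_{i_pi_{p+1}}.$$
The inequalities of the lemma follow from $v_j-v_i\le D_{ij}$. A fixed point has $k_C=1$. For a longer cycle, these inequalities give $k_C\ge0$, and $k_C=0$ would make its members twins. So $k_C\ge1$ in all cases.

Take optimal integers $a_i,b_i$. Since $b_i-a_i\le1$ for every $i$, the set $T=\{i\in S: b_i=a_i+1\}$ has at least $\kappa$ elements. On the open cube $\prod_{i\in T}(a_i,a_i+1)$, we have for $i\neq j$
$$v_j-v_i<b_j-a_i\le D_{ij}.$$
By (F1) and (F2), this cube lies in the projection of $Z$ to $T$. The $|T|!$ strict orderings of the numbers $v_i-a_i$ give distinct regions. Thus $\kappa!\le|T|!\le R$. ∎

### B.4 Proof of Theorem 6.4

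We first count monotone matrices.

**Lemma B.1.** *Let $\alpha,\beta\ge1$ be integers. Consider integer matrices with $s$ rows and $s'$ columns that are non-decreasing along rows and columns. Suppose each row increases in total by at most $\alpha$, and each column by at most $\beta$. Up to adding a constant to all entries, there are at most $2^{3(s\alpha+s'\beta)}$ such matrices.*

*Proof.* Draw the matrix as a rectangle of unit cells. Let $c$ be an integer above the least entry and at most the largest. The entries below $c$ are separated from the others by a staircase. It starts on the left or bottom side, and moves up or right until it reaches the top or right side. There are at most $\alpha+\beta$ staircases, and together they determine the matrix up to a constant.

Each row is crossed by at most $\alpha$ vertical unit segments of staircases, and each column by at most $\beta$ horizontal ones. The total length of the staircases is thus at most $s\alpha+s'\beta$. Their starting points form a multiset with at most $2^{s+s'+\alpha+\beta}$ possible values. Given this multiset, one bit per segment determines all the staircases. Finally, $s+s'+\alpha+\beta\le2(s\alpha+s'\beta)$. ∎

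Let $L=\log R$, and fix an order on $X$. We describe any zone $Z$ that is a union of regions from $\mathcal R$ using $O(L^2/\log L)$ bits. The decoder knows $\mathcal R$, so naming a region of $Z$ takes $O(L)$ bits.

**Twins.** Name a generic region $\rho_0$ of $Z$. It reveals the twins and their differences. It remains to describe the projection of $Z$ that keeps only the least coordinate from each class of twins. The regions of this projection are projections of regions of $Z$, so they can still be named through $\mathcal R$. From now on, we may thus assume that there are no twins.

**The rigid part.** Extend the set given by Lemma 6.2 to a maximal rigid set $Y$. Put $S=X\setminus Y$, so that $|S|\le2L+1$. Name the regions $\rho^+$ and $\rho^-$ of Lemma 6.1.

The decoder must also learn $S$. Listing its members may be too expensive, since $|X|$ is arbitrary. Consider instead the graph on $X$ that joins $i$ and $j$ when $\operatorname{lev}(v_j-v_i)$ differs between $\rho^+$ and $\rho^-$. It has no edge inside $Y$. By the maximality of $Y$ and Lemma 6.1, every member of $S$ has a neighbour in $Y$. So $S$ is a minimal vertex cover.

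Repeatedly take the first edge not yet covered, and use one bit to select an endpoint that belongs to $S$. After at most $|S|$ bits, we have a vertex cover contained in $S$, which must be $S$ itself. The decoder now knows $\Lambda_{ij}$ whenever $i\in Y$ or $j\in Y$.

**The chains.** Apply Lemma 6.3 to $S$. From $\kappa!\le R$ we get $\kappa=O(L/\log L)$, and there are at most $\kappa$ chains. Record the chains and the numbers $k_C$ and $g_i$. For a fixed $v\in\rho_0$ and a member $i$ of a chain $C$ starting at $i_1$, we have
$$v_i-v_{i_1}\le g_i\le v_i-v_{i_1}+k_C.$$
Each $g_i$ thus has at most $\kappa+1$ possible values, and this part takes $O(L\log L)$ bits.

For the first member $i_1$ of each chain, also name the region $\rho^+$ that Lemma 6.1 gives for $\{i_1\}$. It determines row $i_1$ of $\Lambda$. This takes $O(\kappa L)$ bits in total.

**The blocks.** For chains $C$ and $C'$, possibly equal, consider the matrix indexed by $i\in C$ and $j\in C'$ with entries
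$$\Lambda_{ij}+2g_i-2g_j=\max_{v\in Z}\operatorname{lev}\big((v_j-g_j)-(v_i-g_i)\big).$$
List the rows in the order of $C$, and the columns in the reverse order of $C'$. By Lemma 6.3, the matrix is non-decreasing along rows and columns. Each row increases by at most $2k_{C'}$, and each column by at most $2k_C$.

Its first row is already known. By Lemma B.1, it is therefore determined by $6(|C|k_{C'}+|C'|k_C)$ further bits. Summing over all pairs of chains gives $12\kappa|S|=O(\kappa L)$ bits.

The decoder now knows $\Lambda$, and hence $Z$. The description has length $O(\kappa L+L\log L)=O(L^2/\log L)$, which proves the theorem. ∎

### B.5 Proof of Corollary 6.5

Every node of the zone graph is a zone that consists of reachable nodes of one shape. It is therefore a union of reachable regions. At most $R$ shapes are reachable, and Theorem 6.4 applies to each of them. This proves (1).

For (2), take $d=n$ in Lemma 5.3 and Theorems 5.4 and 5.5. The first $n$ frames of a canonical run visit at least $n$ different shapes, so $R\to\infty$. We have $\log R=O(n\log n)$, and $z\mapsto z^2/\log z$ is increasing for $z\ge2$. Hence
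$$\frac{\log^2R}{\log\log R}=O(n^2\log n).$$
Every convex certificate $\mathcal C$ satisfies $\log|\mathcal C|\ge n(n+1)\log n$. It follows that $|\mathcal C|\ge R^{\Omega(\log R/\log\log R)}$. ∎
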